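\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\nn}{\mathsf{n}}
\newcommand{\vt}{\vartheta}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\EXO}{\texttt{GL-EXO}}
\newcommand{\WU}{\texttt{W-GLUCB}}

\title{Algorithms for Generalized Linear Bandits with an Unknown Link}
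\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a generalized linear bandit, the expected reward is an increasing function of a linear score. The standard algorithms for arbitrary action sets take this function as an input, while those designed to do without it rely on a random design or on a convex action set. In this paper, we remove both requirements and give two algorithms. They rest on a windowing argument from non-stationary bandits, applied to the reward axis instead of the time axis. The first algorithm has expected regret $\tilde O(d\sqrt T)$ in dimension $d$ over $T$ rounds, for adversarial action sets of any size. This holds for every link whose slopes are bounded away from zero and infinity, even if the link changes at each round. The rate is optimal up to logarithms, already for a known link. The second algorithm runs in polynomial time. With high probability it attains the same rate, up to an additive term $\tilde O(d^3)$, when the link is fixed and has a bounded second derivative.
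\end{abstract}

\section{Introduction}

Contextual bandits describe a learner who repeatedly chooses among a set of actions and sees the reward of the chosen action only. When the actions are vectors of $\R^d$ and the expected reward is linear, the minimax regret over $T$ rounds is of order $d\sqrt T$, up to logarithms \citep{dani,abbasi}. The upper bound holds however many actions are offered, and whoever chooses them.

Generalized linear bandits \citep{filippi,li} keep this guarantee when the expected reward of action $a$ is $\mu(a^\top\theta^\star)$ for an increasing function $\mu$. The inverse of $\mu$ is called the link. The learner must estimate $\theta^\star$, but is given $\mu$.

This last assumption is hard to justify. A recommender system may trust that a higher score means more clicks without knowing whether the response is logistic, probit or something else. A wrong choice invalidates the confidence bounds. Yet the best action does not depend on $\mu$ at all. We therefore ask whether regret of order $d\sqrt T$ remains possible, for arbitrary action sets, when the link is unknown.

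\textbf{Related Work.}\quad
With an unknown link, the model is known as a single-index or ridge bandit. Existing $\sqrt T$ bounds that are polynomial in $d$ restrict the actions. \citet{kang} use Stein's identity, which requires actions drawn independently from a known smooth density. \citet{rajaraman} study ridge bandits on the Euclidean ball. On a fixed convex action set, \citet{lattimore21} obtains a minimax bound $\tilde O(d\sqrt T)$ for convex ridge losses, and \citet{bakhtiari} bound the Bayesian regret of Thompson sampling by $\tilde O(d^{2.5}\sqrt T)$ for convex monotone ones.

For arbitrary sets of at most $K$ actions, generic methods apply. Running EXP4 \citep{auer} on a net of parameters gives regret $\tilde O(\sqrt{KdT})$ in exponential time, and $K$ may be exponential in $d$. The reduction to regression of \citet{foster} also depends on $K$ for this class, and it inherits the nonparametric cost of estimating $\mu$. To our knowledge, no bound of the form $\mathrm{poly}(d)\sqrt T$ is known for arbitrary action sets, even with unlimited computation.

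Our starting point is the work of \citet{russac} on abruptly changing environments with a known link. They fit a penalized estimator on a window in which the model does not change, and project it onto an admissible set. Their analysis uses only bounds on the slope of $\mu$ and allows adversarial action sets. They also report that a sliding-window \emph{linear} algorithm does well on logistic rewards, although its link is wrong. This suggests treating an unknown link as a form of non-stationarity, in which the linear model changes with the reward level.

We borrow several other tools. Single-index regression is studied by \citet{kalai} and \citet{kakade}, and expanding the inverse of a nonlinearity in a basis is classical in system identification \citep{kalafatis}. Our first algorithm is exploration by optimization \citep{ls20,lg21}, in a form close to that of \citet{xu}, with a floor on the weights as in \citet{herbster}. Its analysis uses the trace inequality of \citet{russo} and a grouping by scales in the spirit of \citet{bakhtiari}. Our second algorithm uses a projected online Newton step \citep{hazan,jun} and randomizes between two actions to cancel a baseline \citep{greenewald,krishnamurthy,kirschner}. \citet{liu} observed that a model error proportional to the gap can be tolerated.

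\textbf{Main Contributions.}\quad
We answer the question positively. Here $\tilde O$ hides logarithms and polynomial factors in the regularity constants of $\mu$; the theorems give explicit bounds.
\begin{itemize}
\item The minimax regret with an unknown link and adversarial action sets is $\tilde\Theta(d\sqrt T)$. Only slope bounds are needed, and an adversary may change the link at every round (Theorem~\ref{th:exo}).
\item For a fixed link with bounded second derivative, a polynomial-time algorithm has regret $\tilde O(d\sqrt T+d^3)$ against adversarial action sets (Theorem~\ref{th:ucb}).
\item For a fixed link and an arbitrary fixed action set, regret $\tilde O(d\sqrt T)$ is attained in polynomial time without smoothness (Theorem~\ref{th:fixed}).
\end{itemize}
The common ingredient is that, inside a window of reward levels, the problem is a generalized linear bandit with time-dependent actions in a slightly larger dimension. The approximation error shrinks with the window, while the dimension stays the same.

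\section{Problem Setting}

At round $t\le T$, the environment chooses a finite action set $\cA_t\subset\R^d$, a parameter $\theta_t^\star$ and a function $\mu_t$. These may depend on the past. The learner sees only $\cA_t$, plays $A_t\in\cA_t$ and receives $X_t$. Let $\cF_t$ be generated by the past rounds and by $(\cA_t,\theta^\star_t,\mu_t)$. Given $\cF_t$ and the randomization used to choose $A_t$, the mean of $X_t$ is $m_t(A_t)$, where $m_t(a)=\mu_t(a^\top\theta_t^\star)$. The regret is
\[
R_T=\sum_{t=1}^T\Big(\max_{a\in\cA_t}m_t(a)-m_t(A_t)\Big).
\]
The parameter $\theta^\star_t$ changes at most $\Gamma_T$ times, where $\Gamma_T$ is known. The main case is $\Gamma_T=0$. Changes of $\mu_t$ are not counted. The next two assumptions hold throughout.

\begin{assumption}\label{as:bound}
For all $t$ and $a\in\cA_t$, we have $\norm a_2\le1$, $\norm{\theta_t^\star}_2\le1$ and $X_t\in[0,1]$.
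\end{assumption}

\begin{assumption}\label{as:slope}
Each $\mu_t$ maps $[-1,1]$ to $[0,1]$, and
\[
0<c_\mu\le\frac{\mu_t(u)-\mu_t(u')}{u-u'}\le k_\mu\qquad\text{for all }u\ne u'.
\]
The learner knows a number $\kappa\ge k_\mu/c_\mu$.
\end{assumption}

Two further assumptions are used for the polynomial-time results only.

\begin{assumption}\label{as:stat}
The pair $(\mu_t,\theta^\star_t)=(\mu,\theta^\star)$ is deterministic and does not depend on $t$.
\end{assumption}

\begin{assumption}\label{as:smooth}
The function $\mu$ is differentiable and, for a known $M\ge1$,
\[
\big|\dot\mu(u)/\dot\mu(u')-1\big|\le M\,|\mu(u)-\mu(u')|\qquad\text{for all }u,u'.
\]
\end{assumption}

\underline{Remark:} If $\mu$ has a bounded second derivative, as in \citet{li}, then Assumption~\ref{as:smooth} holds with $M=\max(1,\sup|\ddot\mu|/c_\mu^2)$. This covers the logistic, probit and exponential models.

It is convenient to work with the link rather than with $\mu_t$. Extend $\mu_t$ affinely on both sides of $[-1,1]$, with slopes $\dot\mu(\pm1)$ under Assumption~\ref{as:smooth} and with slope $c_\mu$ otherwise. The inequalities above remain true on $\R$. Set $G_t=c_\mu\mu_t^{-1}$ and $\vt_t^\star=c_\mu\theta_t^\star$. Then
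\begin{equation}\label{eq:model}
G_t(m_t(a))=a^\top\vt_t^\star ,
\end{equation}
and $G_t$ belongs to the class $\cG$ of functions $\R\to\R$ whose secant slopes all lie in $[1/\kappa,1]$. Since $2c_\mu\le1$, we have $\norm{\vt^\star_t}_2\le1$. Since $G_t$ vanishes at $\mu_t(0)\in[0,1]$, we have $|G_t|\le1$ on $[0,1]$. We drop the index $t$ under Assumption~\ref{as:stat}. Assumption~\ref{as:smooth} then reads
\begin{equation}\label{eq:smooth}
\big|\dot G(v)/\dot G(v')-1\big|\le M|v-v'| .
\end{equation}

Finally, for $C\ge1$ let $\nn(C)=\lceil C+\sqrt{C(d+1)}\rceil$. This integer satisfies
\begin{equation}\label{eq:n}
\nn(C)^2\ge C\,\big(d+1+\nn(C)\big),\qquad \nn(C)=O(d+C),\qquad \nn(C)^2=O\big(C(d+C)\big).
\end{equation}

\section{Algorithms}

We first describe the windows on which both analyses rely, and then the two algorithms.

\subsection{Windows and Lifted Actions}

A \emph{window} is a compact interval $I$ of reward levels, of length $|I|>0$. Divide it into $n$ equal cells with endpoints $v_0<\dots<v_n$. For $v\in I$, let $\psi(v)\in\R^{n+1}$ be the vector of linear interpolation weights. Its entries are nonnegative, sum to one, and vanish except at the endpoints of a cell containing $v$. Given an action $a$ and a guess $v\in I$ of its mean reward, the \emph{lifted action} is
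\[
z(a,v)=\big(a,-\psi(v)\big)\in\R^{d+n+1}.
\]

\begin{lemma}\label{lem:lift}
Let $G\in\cG$, $\vt\in\R^d$ and $w=(\vt,G(v_0),\dots,G(v_n))$. Suppose that $m\in\R$ satisfies $|G(m)-a^\top\vt|\le\epsilon$. Then, for every $v\in I$,
\[
m-v=\sigma\,\big(z(a,v)^\top w+r\big)\qquad\text{for some }\sigma\in[1,\kappa]\text{ and }|r|\le\epsilon+|I|/n .
\]
\end{lemma}

\begin{proof}
The slope bounds give $m-v=\sigma(G(m)-G(v))$ with $\sigma\in[1,\kappa]$. We have $z(a,v)^\top w=a^\top\vt-\sum_i\psi_i(v)G(v_i)$. The first term is within $\epsilon$ of $G(m)$. The sum is within $|I|/n$ of $G(v)$, because $G$ is $1$-Lipschitz.
\end{proof}

Up to a positive slope and a small remainder, the error of the guess is thus linear in $w$. The lifted actions depend on the learner's guesses, so they vary over time even when $\cA_t$ is fixed. This is why we need arguments that, like those of \citet{russac}, assume nothing about the sequence of actions.

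\subsection{Exploration by Optimization}\label{sec:exo}

For the first algorithm, set
\[
n=\nn(64\kappa^2),\qquad p=d+n+1,\qquad J=\lceil\log_2T\rceil+1,\qquad \epsilon=1/(nT).
\]
Let $\Theta$ be an $(\epsilon/\kappa)$-net of the unit ball with $|\Theta|\le(3\kappa nT)^d$, and let
\[
\phi=\frac1{(T+1)|\Theta|},\qquad H=1+\log\frac1\phi,\qquad \gamma=\kappa\sqrt{\frac{pJT}{2(\Gamma_T+1)H}} .
\]
For $\vt\in\Theta$, fix $a_t(\vt)\in\argmax_{a\in\cA_t}a^\top\vt$. The mean vectors compatible with $\vt$ form the set
\[
\cM_t(\vt)=\Big\{m\in[0,1]^{\cA_t}:\ \max_{a\in\cA_t}|m(a)-G^{-1}(a^\top\vt)|\le\epsilon\ \text{ for some }G\in\cG\Big\}.
\]
The algorithm maintains a distribution $q_t$ on $\Theta$. At each round it chooses a distribution $\pi$ on $\cA_t$. It also chooses, for every $a\in\cA_t$ and $x\in\{0,1\}$, a distribution $Q_{a,x}$ on $\Theta$ whose masses are all at least $\phi$. This choice is evaluated by
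\[
\Phi_t(\pi,Q;\vt,m)=m(a_t(\vt))-\sum_a\pi(a)m(a)
-\gamma\sum_a\pi(a)\Big[m(a)\log\frac{Q_{a,1}(\vt)}{q_t(\vt)}+(1-m(a))\log\frac{Q_{a,0}(\vt)}{q_t(\vt)}\Big].
\]

\begin{algorithm}[h]
\caption{\EXO}
\begin{algorithmic}
\STATE {\bfseries Input:} Dimension $d$, horizon $T$, slope ratio $\kappa$, number of breakpoints $\Gamma_T$.
\STATE {\bfseries Initialize:} $q_1$ uniform on $\Theta$.
\FOR{$t=1$ {\bfseries to} $T$}
\STATE Receive $\cA_t$ and choose $(\pi,Q)$ minimizing $\max_{\vt\in\Theta,\,m\in\cM_t(\vt)}\Phi_t(\pi,Q;\vt,m)$
\STATE {\bfseries Play} $A_t\sim\pi$, receive $X_t$ and draw $X_t'\sim\mathrm{Bernoulli}(X_t)$
\STATE {\bfseries Update:} $q_{t+1}\leftarrow Q_{A_t,X_t'}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\EXO{} keeps no estimate of the link from one round to the next. Its running time is exponential in $d$.

\subsection{Penalized Estimation and Projection}\label{sec:ucb}

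For the second algorithm, fix $\delta\in(0,1)$ and set $\ell=\log(6\kappa^2T/\delta)$ and $\lambda=\kappa^{-2}$. Since the likelihood is unknown, we replace the penalized maximum likelihood estimator by a one-step recursion. An \emph{estimator} of dimension $p$ is a pair $(\hat w_t,V_t)$, with $\hat w_1=0$ and $V_1=\lambda I_p$. Given a nonempty polyhedron $\cW_t$ of admissible parameters, its projection is
\begin{equation}\label{eq:proj}
\tilde w_t=\argmin_{w\in\cW_t}\norm{w-\hat w_t}_{V_t}.
\end{equation}
An \emph{update} with a vector $z_t$ and a residual $Y_t$ sets
\begin{equation}\label{eq:update}
V_{t+1}=V_t+z_tz_t^\top,\qquad \hat w_{t+1}=\tilde w_t+V_{t+1}^{-1}z_tY_t .
\end{equation}
In rounds without an update, the pair is unchanged. We use two such estimators.

\paragraph{The level estimator.}
This estimator locates the mean rewards in a window $I\subset[0,1]$, up to an error $|I|/B$ for a given integer $B\ge1$. It uses $n=\nn(25\kappa^4B^2\ell)$ cells, dimension $p=d+n+1$, and
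\[
\cW_t=\big\{(\vt,h)\in\R^d\times\R^{n+1}:\ h_0\le a^\top\vt\le h_n\ \text{ for all }a\in\cA_t\big\}.
\]
The prediction $\hat m_t(a)$ is the smallest $v\in I$ with $z(a,v)^\top\tilde w_t=0$. It exists by the intermediate value theorem, since $\tilde w_t\in\cW_t$. Write $z_t(a)=z(a,\hat m_t(a))$. An action is \emph{uncertain} if $\norm{z_t(a)}_{V_t^{-1}}>\kappa|I|/n$. To \emph{probe} is to play an uncertain action $A_t$, chosen by a fixed rule, and to update with $z_t(A_t)$ and $X_t-\hat m_t(A_t)$. When no action is uncertain, the \emph{candidates} are
\begin{equation}\label{eq:cand}
\cC_t=\big\{a\in\cA_t:\hat m_t(a)\ge\bar v_t-2|I|/B\big\},\qquad\text{where }\bar v_t=\max_{a\in\cA_t}\hat m_t(a).
\end{equation}

\paragraph{The contrast estimator.}
This estimator compares the candidates when $I=[0,1]$. Their means lie in a short window around $j_t/B$, where $j_t=\max(1,\lceil B\bar v_t\rceil)$. The estimator has dimension $d+B$, with one direction $\beta\in\R^d$ and one slope $s_j$ for each of the $B$ windows. We write $W_t$ for its matrix and $\tilde\omega_t=(\tilde\beta_t,\tilde s_t)$ for its projection onto
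\[
\cW_t'=\big\{(\beta,s):\ s_{j_t}\ge1/\kappa,\ \ (a-a')^\top\beta\le s_{j_t}\ \text{ for all }a,a'\in\cC_t\big\}.
\]
Let $a_t^-\in\argmax_{a\in\cC_t}a^\top\tilde\beta_t$. For $a\in\cC_t$, define
\[
\hat\Delta_t(a)=\frac{(a-a_t^-)^\top\tilde\beta_t}{\tilde s_{t,j_t}}\in[-1,0],\qquad
x_t(a)=\big(a-a_t^-,\,-\hat\Delta_t(a)\,\mathbf e_{j_t}\big),
\]
where $\mathbf e_j$ is the $j$-th basis vector of $\R^B$. Note that $x_t(a)^\top\tilde\omega_t=0$. The algorithm \WU{} (Windowed Generalized Linear UCB) uses
\begin{equation}\label{eq:param}
B=\nn(1024M^2\kappa^2\ell),\qquad \rho=4\kappa\sqrt{(d+B)\ell}.
\end{equation}

\begin{algorithm}[h]
\caption{\WU}
\begin{algorithmic}
\STATE {\bfseries Input:} Probability $\delta$, dimension $d$, horizon $T$, constants $\kappa$ and $M$.
\STATE {\bfseries Initialize:} A level estimator on $I=[0,1]$ and a contrast estimator, with $B$ as in \eqref{eq:param}.
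\FOR{$t=1$ {\bfseries to} $T$}
\STATE Receive $\cA_t$ and compute $\hat m_t(a)$ for all $a\in\cA_t$
\IF{some action is uncertain}
\STATE Probe
\ELSE
\STATE Compute $\cC_t$, $j_t$, $\tilde\omega_t$, $a_t^-$ and $a_t^+\in\argmax_{a\in\cC_t}\big(\tfrac12\hat\Delta_t(a)+\rho\norm{x_t(a)}_{W_t^{-1}}\big)$
\STATE Draw a uniform sign $S_t$. {\bfseries Play} $a_t^+$ if $S_t=1$ and $a_t^-$ otherwise, and receive $X_t$
\STATE {\bfseries Update} the contrast estimator with $x_t(a_t^+)$ and $S_t(2X_t-1)-\hat\Delta_t(a_t^+)$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\underline{Remark:} A round of \WU{} consists of linear algebra and at most two strictly convex quadratic programs with linear constraints. Their size is polynomial in $d$, $|\cA_t|$, $\kappa$, $M$ and $\ell$. No past observation is stored.

\section{Concentration Bounds and Regret Analysis}

For each algorithm, we first control a single round and then sum over rounds. The proofs not given here are in the appendices.

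\subsection{Analysis of \EXO}

We use the notation of Section~\ref{sec:exo}. The main step compares regret with information, under an arbitrary prior.

\begin{proposition}\label{prop:ratio}
Let $\nu$ be a distribution on $\Theta$. For each $\vt$ in its support, let $m_\vt\in\cM_t(\vt)$ and $a_\vt\in\argmax_am_\vt(a)$. Set $\bar m=\sum_\vt\nu(\vt)m_\vt$ and
\[
\cR=\sum_\vt\nu(\vt)\big(m_\vt(a_\vt)-\bar m(a_\vt)\big),\qquad
\cI=\sum_{\vt,\vt'}\nu(\vt)\nu(\vt')\big(m_\vt(a_{\vt'})-\bar m(a_{\vt'})\big)^2 .
\]
Then $\cR\le2\kappa\sqrt{pJ\,\cI}+1/T$.
\end{proposition}

The proof, in Appendix~\ref{app:ratio}, uses $J$ nested windows ending at $\max_a\bar m(a)$. In each of them, Lemma~\ref{lem:lift} gives a problem of rank at most $p$, up to an error proportional to the window length. A long window is needed only for actions with a large expected regret, so this error can be absorbed into $\cR$.

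\begin{corollary}\label{cor:value}
The minimum in \EXO{} is attained. For all $\vt\in\Theta$ and $m\in\cM_t(\vt)$, the chosen pair satisfies
\[
\Phi_t(\pi,Q;\vt,m)\le\frac{\kappa^2pJ}{2\gamma}+\frac{1+\gamma}T .
\]
\end{corollary}

This corollary follows from the minimax theorem; see Appendix~\ref{app:value}.

\begin{theorem}[Regret of \EXO]\label{th:exo}
Under Assumptions~\ref{as:bound} and~\ref{as:slope},
\[
\E[R_T]\le2+\kappa\sqrt{2pJH(\Gamma_T+1)T}
=O\Big(\kappa\sqrt{d(d+\kappa^2)(\Gamma_T+1)T}\,\log(2\kappa dT)\Big).
\]
\end{theorem}

\begin{proof}
Let $\vt_t$ be the point of $\Theta$ nearest to $\vt_t^\star$, with a fixed rule for ties. Since $G_t^{-1}$ is $\kappa$-Lipschitz, \eqref{eq:model} gives $|m_t(a)-G_t^{-1}(a^\top\vt_t)|\le\epsilon$ for all $a\in\cA_t$. Hence $m_t\in\cM_t(\vt_t)$. Since $G_t^{-1}$ is increasing, we also have $\max_am_t(a)\le m_t(a_t(\vt_t))+2\epsilon$. By the definition of the update,
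\[
\E\Big[m_t(a_t(\vt_t))-m_t(A_t)-\gamma\log\frac{q_{t+1}(\vt_t)}{q_t(\vt_t)}\,\Big|\,\cF_t\Big]=\Phi_t(\pi,Q;\vt_t,m_t).
\]
All masses of every $q_t$ lie in $[\phi,1]$. On each of the at most $\Gamma_T+1$ segments where $\vt_t$ is constant, the logarithms therefore sum to at most $\log(1/\phi)$. Corollary~\ref{cor:value} yields
\[
\E[R_T]\le2\epsilon T+\frac{\kappa^2pJT}{2\gamma}+1+\gamma+\gamma(\Gamma_T+1)\log\frac1\phi
\le2+\frac{\kappa^2pJT}{2\gamma}+\gamma(\Gamma_T+1)H .
\]
It remains to substitute $\gamma$ and to use \eqref{eq:n}.
\end{proof}

\underline{Remark:} \citet{dani} prove that, for large $T$, the minimax regret of linear bandits with binary rewards and a suitable fixed action set is $\Omega(d\sqrt T)$. After rescaling and passing to a fine finite net of actions, this is our model with a known affine $\mu$. For fixed $\kappa$ and $\Gamma_T=0$, Theorem~\ref{th:exo} is thus optimal up to a logarithmic factor.

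\subsection{Analysis of \WU}

We now work under Assumption~\ref{as:stat}, with the notation of Section~\ref{sec:ucb}. One concentration result serves both estimators.

\begin{proposition}\label{prop:conc}
Consider the estimator \eqref{eq:proj}--\eqref{eq:update} in dimension $p$. Suppose that $\cW_t$, $z_t$ and the decision to update are $\cF_t$-measurable. Suppose also that $\norm{z_t}_2^2\le5$, that $|Y_t|\le2$, and that $Y_t$ lies in an $\cF_t$-measurable interval of length $2$. Then, summing over the updates,
\begin{equation}\label{eq:pot}
\sum_t\min\big(1,\norm{z_t}^2_{V_t^{-1}}\big)\le2p\ell .
\end{equation}
Fix $w^\star$ with $\norm{w^\star}_2^2\le p$. Call an update \emph{regular} if $w^\star\in\cW_t$ and
\[
\E[Y_t\mid\cF_t]=\sigma_t\,z_t^\top(w^\star-\tilde w_t)+b_t\qquad\text{for some }\sigma_t\ge1\text{ and }|b_t|\le\min\big(1,\norm{z_t}_{V_t^{-1}}\big).
\]
With probability at least $1-e^{-\ell}$, we have $\norm{\tilde w_t-w^\star}_{V_t}\le4\sqrt{p\ell}$ at every $t\le T$ such that $w^\star\in\cW_t$ and all earlier updates are regular.
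\end{proposition}

The proof is in Appendix~\ref{app:conc}. The estimator does not need to know the slopes $\sigma_t$, which is what allows us to combine it with Lemma~\ref{lem:lift}.

\begin{corollary}\label{cor:level}
Run a level estimator with parameters $I$ and $B$, and suppose that $m(a)\in I$ for all $t$ and $a\in\cA_t$. It probes at most $N_B/|I|^2$ times, where
\[
N_B=2p\ell n^2/\kappa^2=O\big(\kappa^2B^2\ell^2(d+\kappa^4B^2\ell)^2\big).
\]
With probability at least $1-e^{-\ell}$, the following holds whenever no action is uncertain: $\cC_t$ contains every optimal action, and
\[
\bar v_t-3|I|/B\le m(a)\le\bar v_t+|I|/B\qquad\text{for all }a\in\cC_t .
\]
\end{corollary}

This corollary is proved in Appendix~\ref{app:level}. It does not use Assumption~\ref{as:smooth}. The next one bounds the instantaneous regret in the remaining rounds.

\begin{corollary}\label{cor:inst}
Under Assumptions~\ref{as:bound}--\ref{as:smooth}, with probability at least $1-\delta$, in every round in which \WU{} does not probe,
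\[
\max_{a\in\cA_t}m(a)-m(A_t)\le4\rho\,\norm{x_t(a_t^+)}_{W_t^{-1}} .
\]
\end{corollary}

The proof is in Appendix~\ref{app:inst}. The random sign cancels the common level of the two actions, so only the slope of the link matters. Treating this slope as constant in a window causes an error proportional to $\hat\Delta_t(a_t^+)$. The choice of $a_t^+$ keeps this quantity within twice the confidence width. As a result, the number of windows grows only logarithmically with $T$.

\begin{theorem}[Regret of \WU]\label{th:ucb}
Under Assumptions~\ref{as:bound}--\ref{as:smooth}, with probability at least $1-\delta$,
\[
R_T\le23\,\kappa\,(d+B)\,\ell\,\sqrt T+N_B,\qquad\text{where }d+B=O(d+M^2\kappa^2\ell).
\]
For fixed $\kappa$ and $M$, this is $\tilde O(d\sqrt T+d^3)$.
\end{theorem}

\begin{proof}
Each round costs at most $1$, so probing costs at most $N_B$. By Corollary~\ref{cor:inst}, the Cauchy--Schwarz inequality and \eqref{eq:pot}, the other rounds cost at most
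\[
4\rho\sum_t\min\big(1,\norm{x_t(a_t^+)}_{W_t^{-1}}\big)\le4\rho\sqrt{2(d+B)\ell T}=16\sqrt2\,\kappa(d+B)\ell\sqrt T .
\]
The orders of magnitude follow from \eqref{eq:n}, which gives $B^2=\tilde O(d)$ and hence $N_B=\tilde O(d^3)$.
\end{proof}

When the action set is fixed, a single shrinking window suffices. Proceed in phases $i=0,1,\dots$, starting with the full action set and $I_0=[0,1]$. In phase $i$, discard all past observations, run a new level estimator on $I_i$ with $B=8$, and probe until no remaining action is uncertain. Then keep only the candidates \eqref{eq:cand}. Choose an interval $I_{i+1}\subset[0,1]$ of length $2^{-i-1}$ that contains
\[
\big[\bar v_t-\tfrac38|I_i|,\ \bar v_t+\tfrac18|I_i|\big]\cap[0,1],
\]
and start the next phase in the same round.

\begin{theorem}[Fixed action set]\label{th:fixed}
Suppose that Assumptions~\ref{as:bound}--\ref{as:stat} hold and that $\cA_t$ does not depend on $t$. With probability at least $1-\delta$, this procedure satisfies
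\[
R_T\le4\sqrt{N_8T}=O\big(\kappa\,(d+\kappa^4\ell)\,\ell\,\sqrt T\big).
\]
\end{theorem}

\begin{proof}
At the start of a phase, $\norm{z_t(a)}_{V_t^{-1}}=\kappa\norm{z_t(a)}_2\ge\kappa/\sqrt2$, so every action is uncertain. Each phase thus lasts at least one round, and there are at most $T$ phases. Apply Corollary~\ref{cor:level} conditionally on the history at the start of each phase. By induction, with probability at least $1-Te^{-\ell}\ge1-\delta$, the optimal actions are never removed and all means in phase $i$ lie in $I_i$. Phase $i$ has at most $\min(4^iN_8,T)$ rounds, each of which then costs at most $2^{-i}$. Finally, $\sum_{i\ge0}\min(2^iN_8,2^{-i}T)\le4\sqrt{N_8T}$, by splitting the sum at $2^i=\sqrt{T/N_8}$.
\end{proof}

\underline{Remark:} Two questions are left open. We do not know whether the rate of Theorem~\ref{th:exo} can be reached in polynomial time when the action sets vary and the link is not smooth. We also make no claim of optimality in $\kappa$ and $M$. The term $N_B$ is a polynomial of high degree in these constants, and for a known logistic link $\kappa$ can be removed from the leading term \citep{faury}.

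\appendix

\section{Proofs for \EXO}

\subsection{Proof of Proposition \ref{prop:ratio}}\label{app:ratio}

Let $\bar v=\max_a\bar m(a)$ and $D_\vt=\bar v-\bar m(a_\vt)\in[0,1]$. An average of maxima is at least the maximum of the average, so $\sum_\vt\nu(\vt)m_\vt(a_\vt)\ge\bar v$. Therefore
\begin{equation}\label{eq:D}
\sum_\vt\nu(\vt)D_\vt\le\cR .
\end{equation}
For $0\le i<J$, let $I_i=[\bar v-2^{-i},\bar v]$. Assign each $\vt$ in the support of $\nu$ to the largest $i$ such that $\bar m(a_\vt)\in I_i$, and call the resulting groups $\Theta_i$. Since $2^{-(J-1)}\le1/T$,
\begin{equation}\label{eq:len}
2^{-i}\le2D_\vt+1/T\qquad\text{for all }\vt\in\Theta_i .
\end{equation}

Fix $i$ and lift on the window $I_i$ with $n$ cells. For $\vt\in\Theta_i$, let $z_\vt=z(a_\vt,\bar m(a_\vt))$. Choose $G_\vt\in\cG$ witnessing that $m_\vt\in\cM_t(\vt)$, and let $w_\vt$ be the vector associated with $(\vt,G_\vt)$ in Lemma~\ref{lem:lift}. As $G_\vt$ is $1$-Lipschitz, $|G_\vt(m_\vt(a))-a^\top\vt|\le\epsilon$ for all $a\in\cA_t$. Write
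\[
E_{\vt\vt'}=m_\vt(a_{\vt'})-\bar m(a_{\vt'}),\qquad r_i=\epsilon+2^{-i}/n .
\]
For $\vt,\vt'\in\Theta_i$, Lemma~\ref{lem:lift} gives
\begin{equation}\label{eq:two}
|z_{\vt'}^\top w_\vt|\le|E_{\vt\vt'}|+r_i,\qquad |E_{\vt\vt}|\le\kappa\big(|z_\vt^\top w_\vt|+r_i\big).
\end{equation}
Consider the matrix indexed by $\Theta_i\times\Theta_i$ with entries
\[
\sqrt{\nu(\vt)\nu(\vt')}\ \mathrm{sign}(z_\vt^\top w_\vt)\ z_{\vt'}^\top w_\vt .
\]
Its rank is at most $p$, so its trace is at most $\sqrt p$ times its Frobenius norm. Let $\cI_i$ be the part of the sum $\cI$ with $\vt,\vt'\in\Theta_i$. The first inequality in \eqref{eq:two} and the triangle inequality give
\[
\sum_{\vt\in\Theta_i}\nu(\vt)|z_\vt^\top w_\vt|\le\sqrt p\,\big(\sqrt{\cI_i}+\nu(\Theta_i)r_i\big).
\]
We use the second inequality in \eqref{eq:two} and sum over $i$. Since $\sum_i\sqrt{\cI_i}\le\sqrt{J\cI}$,
\[
\cR\le\kappa\sqrt{pJ\,\cI}+2\kappa\sqrt p\,\sum_i\nu(\Theta_i)r_i .
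\]
By \eqref{eq:D}, \eqref{eq:len} and $\epsilon=1/(nT)$, the last sum is at most $2(\cR+1/T)/n$. By \eqref{eq:n}, we have $n\ge8\kappa\sqrt p$. Hence $\cR\le\kappa\sqrt{pJ\,\cI}+(\cR+1/T)/2$, which rearranges to the claim. \qed

\subsection{Proof of Corollary \ref{cor:value}}\label{app:value}

We first check that the minimax theorem applies. A vector $y\in\R^{\cA_t}$ has the form $y(a)=G^{-1}(a^\top\vt)$ with $G\in\cG$ if and only if
\[
(a-a')^\top\vt\le y(a)-y(a')\le\kappa\,(a-a')^\top\vt\qquad\text{whenever }(a-a')^\top\vt\ge0 .
\]
Sufficiency follows by linear interpolation. Thus $\cM_t(\vt)$ is a bounded projection of a polyhedron, and hence a polytope, possibly empty. Since $\Phi_t$ is affine in $m$, the maximum in \EXO{} can be taken over the finitely many pairs $(\vt,m)$ in which $m$ is a vertex of $\cM_t(\vt)$.

Now use the variables $\pi$ and $U_{a,x}=\pi(a)Q_{a,x}$. They range over the polytope on which $\pi$ is a distribution, $U_{a,x}(\vt)\ge\phi\pi(a)$ and $\sum_\vt U_{a,x}(\vt)=\pi(a)$. In these variables, $\Phi_t$ is an affine function plus a nonnegative combination of the convex functions $\pi(a)\log(\pi(a)/U_{a,x}(\vt))$. These lie between $0$ and $\pi(a)\log(1/\phi)$, so they extend continuously to $\pi(a)=0$. The minimum is therefore attained, and the minimax theorem applies. It suffices to show that, for every distribution over the pairs $(\vt,m)$, some $(\pi,Q)$ satisfies the claimed bound on average.

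Let $\nu$ be the marginal law of $\vt$. As $\Phi_t$ is affine in $m$, we may replace $m$ by its conditional mean $m_\vt$, which belongs to $\cM_t(\vt)$ by convexity. We use the notation of Proposition~\ref{prop:ratio}. Let $\pi$ be the law of $a_\vt$ under $\nu$, and define the posteriors
\[
P_{a,1}(\vt)=\frac{\nu(\vt)m_\vt(a)}{\bar m(a)},\qquad P_{a,0}(\vt)=\frac{\nu(\vt)(1-m_\vt(a))}{1-\bar m(a)} .
\]
When a denominator vanishes, the corresponding terms have zero weight and we set $P_{a,x}=\nu$. The choice $Q_{a,x}(\vt)=\frac T{T+1}P_{a,x}(\vt)+\phi$ is feasible and satisfies $\log Q_{a,x}\ge\log P_{a,x}-1/T$. For each $a$, the average under $\nu$ of the square bracket in $\Phi_t$ is then at least
\[
\sum_\vt\nu(\vt)\,\mathrm{kl}\big(m_\vt(a),\bar m(a)\big)+\mathrm{KL}(\nu\,\Vert\,q_t)-\frac1T
\ \ge\ 2\sum_\vt\nu(\vt)\big(m_\vt(a)-\bar m(a)\big)^2-\frac1T .
\]
Here $\mathrm{kl}$ is the Bernoulli divergence, and we used Pinsker's inequality. Moreover, $m_\vt(a_t(\vt))\le m_\vt(a_\vt)$. By Proposition~\ref{prop:ratio}, the average of $\Phi_t$ is at most
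\[
\cR-2\gamma\cI+\frac\gamma T\le2\kappa\sqrt{pJ\,\cI}-2\gamma\cI+\frac{1+\gamma}T\le\frac{\kappa^2pJ}{2\gamma}+\frac{1+\gamma}T .
\]
This proves the corollary. \qed

\section{Proofs for \WU}

\subsection{Proof of Proposition \ref{prop:conc}}\label{app:conc}

All sums are over rounds with an update. Let $\alpha_t=\norm{z_t}^2_{V_t^{-1}}$. By the matrix determinant lemma and the inequality of arithmetic and geometric means,
\[
\sum_t\log(1+\alpha_t)=\log\frac{\det V_{T+1}}{\det V_1}\le p\log(1+5\kappa^2T)\le p\ell .
\]
Since $\min(1,\alpha)\le2\log(1+\alpha)$, this proves \eqref{eq:pot}. Since $\norm{z_t}^2_{V_{t+1}^{-1}}=\alpha_t/(1+\alpha_t)\le\log(1+\alpha_t)$, it also gives $\sum_t\norm{z_t}^2_{V_{t+1}^{-1}}\le p\ell$.

Let $e_t=z_t^\top(w^\star-\tilde w_t)$, which is $\cF_t$-measurable, and let $\xi_t=Y_t-\E[Y_t\mid\cF_t]$. Hoeffding's lemma gives $\E[\exp(-e_t\xi_t/2-e_t^2/8)\mid\cF_t]\le1$. By Ville's inequality, with probability at least $1-e^{-\ell}$,
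\begin{equation}\label{eq:ville}
\sum_{s<t}\big(-2e_s\xi_s-e_s^2/2\big)\le4\ell\qquad\text{for all }t\le T .
\end{equation}
This event does not involve regularity, and the rest of the argument is deterministic.

Set $L_t=\norm{\hat w_t-w^\star}^2_{V_t}$, so that $L_1\le p$. If $w^\star\in\cW_t$, then $\norm{\tilde w_t-w^\star}_{V_t}^2\le L_t$, because \eqref{eq:proj} is a projection onto a convex set. At a regular update, \eqref{eq:update} gives
\begin{align*}
L_{t+1}&=\norm{\tilde w_t-w^\star}^2_{V_t}+e_t^2-2e_tY_t+Y_t^2\norm{z_t}^2_{V_{t+1}^{-1}}\\
&\le L_t+(1-2\sigma_t)e_t^2-2e_tb_t-2e_t\xi_t+4\norm{z_t}^2_{V_{t+1}^{-1}}\\
&\le L_t+\big(-2e_t\xi_t-e_t^2/2\big)+2b_t^2+4\norm{z_t}^2_{V_{t+1}^{-1}} .
\end{align*}
The last line uses $\sigma_t\ge1$ and $-2e_tb_t\le e_t^2/2+2b_t^2$. If all updates before $t$ are regular, then \eqref{eq:pot} bounds $\sum_{s<t}b_s^2$ by $2p\ell$. With \eqref{eq:ville} and $\ell\ge1$, we obtain
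\[
L_t\le p+4\ell+4p\ell+4p\ell\le16p\ell ,
\]
which proves the claim. \qed

\subsection{Proof of Corollary \ref{cor:level}}\label{app:level}

Let $\tau=\kappa|I|/n$, and note that $\tau\le1$. Every probe contributes at least $\tau^2$ to the sum in \eqref{eq:pot}. The number of probes is thus at most $2p\ell/\tau^2=N_B/|I|^2$. The order of $N_B$ follows from \eqref{eq:n}.

Let $w^\star=(\vt^\star,G(v_0),\dots,G(v_n))$. Then $\norm{w^\star}_2^2\le n+2\le p$. Since $m(a)\in I$, Equation~\eqref{eq:model} gives $G(v_0)\le a^\top\vt^\star\le G(v_n)$, so $w^\star\in\cW_t$. Recall that $z_t(a)^\top\tilde w_t=0$. Lemma~\ref{lem:lift} with $\epsilon=0$ therefore gives, for every $a\in\cA_t$,
\begin{equation}\label{eq:lev}
m(a)-\hat m_t(a)=\sigma\,z_t(a)^\top(w^\star-\tilde w_t)+b\qquad\text{for some }\sigma\in[1,\kappa]\text{ and }|b|\le\tau .
\end{equation}
In a probing round, $\tau\le\min(1,\norm{z_t(A_t)}_{V_t^{-1}})$, so every update is regular. We also have $\norm{z_t(a)}_2^2\le2$, and the residual lies in $[-1,1]$. Proposition~\ref{prop:conc} applies. On its event, when no action is uncertain, \eqref{eq:lev} yields
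\[
|m(a)-\hat m_t(a)|\le\big(4\kappa\sqrt{p\ell}+1\big)\tau\le\frac{5\kappa^2\sqrt{p\ell}}n\,|I|\le\frac{|I|}B\qquad\text{for all }a\in\cA_t .
\]
The last step uses $n^2\ge25\kappa^4B^2\ell p$, which is \eqref{eq:n}. The bounds on the means of the candidates now follow from \eqref{eq:cand}. If $a^\star$ is optimal and $\hat a$ maximizes $\hat m_t$, then
\[
\hat m_t(a^\star)\ge m(a^\star)-|I|/B\ge m(\hat a)-|I|/B\ge\bar v_t-2|I|/B ,
\]
so $a^\star\in\cC_t$. \qed

\subsection{Proof of Corollary \ref{cor:inst}}\label{app:inst}

Let $s_j^\star=\dot G(j/B)\in[1/\kappa,1]$ for $1\le j\le B$, and let $\omega^\star=(\vt^\star,s^\star)$. Then $\norm{\omega^\star}_2^2\le d+B$. We have $\norm{x_t(a)}_2^2\le5$. The residual $Y_t=S_t(2X_t-1)-\hat\Delta_t(a_t^+)$ satisfies $|Y_t|\le2$ and lies in an $\cF_t$-measurable interval of length $2$. Proposition~\ref{prop:conc} therefore applies to the contrast estimator and $\omega^\star$. We work on its event and on that of Corollary~\ref{cor:level}. Together they have probability at least $1-2e^{-\ell}\ge1-\delta$.

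By \eqref{eq:n} and \eqref{eq:param}, we have $B\ge8M\rho$. Since $\rho\ge4$,
\[
\eta:=\frac{4M}B\le\frac1{2\rho}\le\frac18 .
\]
Consider a round without probing.

\paragraph{The model inside the window.}
By Corollary~\ref{cor:level}, the means of the candidates are within $4/B$ of each other and of $j_t/B$. For $a,a'\in\cC_t$, Equation~\eqref{eq:model} and the mean value theorem give
\begin{equation}\label{eq:mvt}
(a-a')^\top\vt^\star=\dot G(v)\big(m(a)-m(a')\big)\qquad\text{for some $v$ with }|v-j_t/B|\le4/B .
\end{equation}
By \eqref{eq:smooth}, both $\dot G(v)/s^\star_{j_t}$ and its inverse are within $\eta$ of $1$. In particular,
\[
(a-a')^\top\vt^\star\le(1+\eta)\frac4B\,s^\star_{j_t}\le s_{j_t}^\star,
\]
so $\omega^\star\in\cW_t'$. Let $\Delta_t(a)=m(a)-m(a_t^-)$. Since $x_t(a)^\top\tilde\omega_t=0$,
\[
x_t(a)^\top(\omega^\star-\tilde\omega_t)=(a-a_t^-)^\top\vt^\star-s_{j_t}^\star\hat\Delta_t(a).
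\]
Apply \eqref{eq:mvt} with $a'=a_t^-$ and divide by $\dot G(v)$. For every $a\in\cC_t$, we get
\begin{equation}\label{eq:con}
\Delta_t(a)=(1+\zeta)\hat\Delta_t(a)+\sigma\,x_t(a)^\top(\omega^\star-\tilde\omega_t)\qquad\text{for some }\sigma\in[1,\kappa]\text{ and }|\zeta|\le\eta .
\end{equation}

\paragraph{All updates are regular.}
Write $\mathrm{UCB}_t(a)=\frac12\hat\Delta_t(a)+\rho\norm{x_t(a)}_{W_t^{-1}}$ and $u_t=\norm{x_t(a_t^+)}_{W_t^{-1}}$. Since $\mathrm{UCB}_t(a_t^+)\ge\mathrm{UCB}_t(a_t^-)=0$ and $\hat\Delta_t(a_t^+)\in[-1,0]$,
\begin{equation}\label{eq:small}
|\hat\Delta_t(a_t^+)|\le\min(1,2\rho u_t).
\end{equation}
The sign $S_t$ is uniform, so $\E[Y_t\mid\cF_t]=\Delta_t(a_t^+)-\hat\Delta_t(a_t^+)$. By \eqref{eq:con}, this has the form required in Proposition~\ref{prop:conc}, with $b_t=\zeta\hat\Delta_t(a_t^+)$. By \eqref{eq:small} and $\eta\le1/(2\rho)$, we have $|b_t|\le\min(1,u_t)$. This argument did not use the confidence bound of the contrast estimator. All its updates are therefore regular, and
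\[
\norm{\tilde\omega_t-\omega^\star}_{W_t}\le4\sqrt{(d+B)\ell}=\rho/\kappa .
\]

\paragraph{The instantaneous regret.}
Since $\hat\Delta_t(a)\le0$ and $\eta\le1/2$, Equation~\eqref{eq:con} and the Cauchy--Schwarz inequality give
\[
\tfrac32\hat\Delta_t(a)-\rho\norm{x_t(a)}_{W_t^{-1}}\le\Delta_t(a)\le\mathrm{UCB}_t(a)\qquad\text{for all }a\in\cC_t .
\]
Let $a^\star$ be an optimal action. It belongs to $\cC_t$, so
\[
m(a^\star)-m(a_t^-)=\Delta_t(a^\star)\le\mathrm{UCB}_t(a_t^+)\le\rho u_t .
\]
Using \eqref{eq:small} once more,
\[
m(a^\star)-m(a_t^+)\le\mathrm{UCB}_t(a_t^+)-\Delta_t(a_t^+)\le|\hat\Delta_t(a_t^+)|+2\rho u_t\le4\rho u_t .
\]
As $A_t$ is either $a_t^-$ or $a_t^+$, the proof is complete. \qed

\end{document}
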